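# On Likelihood Cross-Validation in Nearest Neighbor Classification: Consistent for All Densities, but Polynomially Suboptimal for Some Gaussian Classes

Claude

*Autonomous unpublished manuscript*

Ghosh (2007) reported that an adaptive choice of $k$ often gives a more accurate nearest neighbor classifier than likelihood cross-validation (LCV). This article examines how far that numerical finding can be strengthened. We show that LCV is consistent whenever the measurement vector has a density, with no condition on its tails. We then find the exact exponents, in probability, of the selected $k$ and of the excess risk for two equally likely Gaussian classes in dimension $d\ge2$ with equal or strictly ordered dispersion matrices. When one matrix is $\sigma^2>1$ times the other, the excess risk is $n^{-\rho+o_P(1)}$, where $\rho=\min\{\sigma^2/(1+\sigma^2),\,4/(d+4),\,4/(d\sigma^2)\}$. In this family, LCV attains the usual optimal nearest neighbor exponent exactly when $4/d\le\sigma^2\le1+4/d$, and Ghosh's classifier beats it by a power of $n$ when $\sigma^2>\max\{2,8/d\}$. Bayesian smoothing of the votes removes the third term of the minimum, but not the first.

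**Key Words:** Bayesian strength function; Excess risk; Isolated observations; Kullback–Leibler loss; Lower bound; Phase transition.

## 1. INTRODUCTION

The accuracy of a nearest neighbor classifier depends on the number $k$ of neighbors that vote. For smooth populations in $R^d$, and under suitable tail conditions, the excess over the Bayes risk has order $1/k+(k/n)^{4/d}$, where $n$ is the training sample size (see, e.g., Hall, Park, and Samworth 2008; Samworth 2012; Cannings, Berrett, and Samworth 2020). The best $k$ then has order $n^{4/(d+4)}$. In practice, $k$ must be selected from the data, and likelihood cross-validation (LCV) does this by maximizing the leave-one-out likelihood of the class labels.

Ghosh (2007) proposed choosing $k$ separately for each observation to be classified, by maximizing a Bayesian measure of strength. He gave a consistency theorem for this classifier and used LCV as one of his main competitors. The adaptive classifier was more accurate in most of his experiments. This raises the question of whether its advantage can be turned into a theorem, and how large the advantage can be.

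Experience with density estimation suggests that it might be very large. Likelihood cross-validation of a kernel bandwidth is consistent under compact support conditions (Chow, Geman, and Wu 1983). However, Schuster and Gregory (1981) showed that isolated observations can make it inconsistent, and Hall (1987) analyzed how the tails determine the selected bandwidth. These are the closest precedents for our work, and the idea of examining isolated observations and tail bias comes from them. For nearest neighbor methods, cross-validation has been studied under squared error (Li 1984) and misclassification loss (see, e.g., Celisse and Mary-Huard 2015). Those results do not cover the logarithmic score, which can be infinite. Holmes and Adams (2002, 2003) used related likelihoods with a logistic link. We know of no earlier consistency theorem or rate of convergence for the LCV classifier considered by Ghosh.

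This article gives both. Unlike its counterpart in density estimation, LCV is consistent however heavy the tails are (Theorem 1). Nevertheless, it can lose a power of $n$ even for Gaussian classes, by choosing $k$ either too small or too large. Theorem 2 gives matching lower and upper bounds on the exponent for equal or strictly ordered dispersion matrices. Theorem 3 shows that the adaptive classifier can be polynomially better. All proofs are in the Appendix.

## 2. DESCRIPTION OF THE METHODS

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)\in R^d\times\{1,\ldots,J\}$, where every class has positive prior probability. We assume that the distribution $\nu$ of $X$ has a density $f$, and we use the Euclidean distance. Write $p(j\mid x)$ for the posterior probabilities and $d_k$ for the $k$-nearest neighbor classifier. Given the training sample, its excess risk is

$$R_n(k)=\int\Big\{\max_j p(j\mid x)-p(d_k(x)\mid x)\Big\}\,d\nu(x).$$

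### 2.1 Likelihood Cross-Validation

Let $N_k(i)$ index the $k$ nearest neighbors of $X_i$ among the other observations. For a fixed $\alpha\ge0$, put

$$\hat p_{ik}(j)=\frac{\#\{l\in N_k(i):Y_l=j\}+\alpha}{k+J\alpha},$$

and let $\hat k_\alpha$ maximize $\sum_i\log\hat p_{ik}(Y_i)$ over $1\le k\le n-1$. Ties, here and in voting, go to the smallest candidate. The case $\alpha=0$ is the LCV method described by Ghosh (2007). For $\alpha=1$, the vote proportions are replaced by posterior means under the uniform prior that he used for the strength function.

Let $\kappa_n$ be the smallest $k$ for which every observation has a member of its own class among its $k$ nearest neighbors. When $\alpha=0$, the score is finite exactly when $k\ge\kappa_n$. A single observation can therefore rule out a long range of values of $k$.

### 2.2 Adaptive Nearest Neighbor Classifier

In a two-class problem, suppose that a class receives $t$ of the first $k$ votes at $x$. Its Bayesian strength under the uniform prior is

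$$P\{\mathrm{Beta}(t+1,k-t+1)>1/2\}=P\{\mathrm{Bin}(k+1,1/2)\le t\}.\tag{1}$$

Ghosh's classifier returns the class with the largest strength over $1\le k\le\beta_n$. His choice of upper bound was $\beta_n=2\sqrt n$, truncated at the smallest class size. This truncation is inactive with probability tending to one. We denote the excess risk of this classifier by $R_n^{\rm ad}$.

### 2.3 Large Sample Property of the Misclassification Rate

**Theorem 1.** *If $X$ has a density on $R^d$, then $R_n(\hat k_\alpha)\to0$ in probability for every fixed $d\ge1$, $J\ge2$, and $\alpha\ge0$.*

Isolated observations do less harm here than in density estimation for a geometric reason. If a class extends to infinity in some direction, a ball that is centered at a remote member and reaches the bulk of the data also covers less remote members of that class. Consequently $\kappa_n=o_P(n)$. In particular, consistency cannot distinguish the adaptive classifier from LCV for populations with continuous densities, and one has to compare rates.

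## 3. RATES OF CONVERGENCE FOR GAUSSIAN DISTRIBUTIONS

From now on, let $d\ge2$, and consider two classes with equal priors and distributions $N(\mu_1,\Sigma_1)$ and $N(\mu_2,\Sigma_2)$. We assume one of the following conditions.

- **(N)** $\Sigma_2-\Sigma_1$ is positive definite, and the means are arbitrary.
- **(E)** $\Sigma_1=\Sigma_2$ and $\mu_1\ne\mu_2$.

Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $\Sigma_2\Sigma_1^{-1}$. Define

$$a=\min\{\lambda,4/d\},\qquad \rho(s)=\min\{s,\,4(1-s)/d\}.$$

**Theorem 2.** *Under (N) or (E), put*

$$\gamma=\max\Big\{\frac a{1+a},\,1-\frac1\Lambda\Big\}\ \text{ if }\alpha=0,\qquad \gamma=\frac a{1+a}\ \text{ if }\alpha>0.$$

*Then*

$$\hat k_\alpha=n^{\gamma+o_P(1)}\qquad\text{and}\qquad R_n(\hat k_\alpha)=n^{-\rho(\gamma)+o_P(1)}.$$

*Under (N), a deterministic choice $k=n^{s+o(1)}$ with $0<s<1$ has excess risk $n^{-\rho(s)+o_P(1)}$.*

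The last assertion is a version of the familiar bias–variance expansion and serves as a benchmark. The unique maximum of $\rho$ is $4/(d+4)$, attained at $s=4/(d+4)$.

Two effects move LCV away from this value. First, neighborhoods in the tails are wide, and they contribute about $(k/n)^\lambda$ to the logarithmic loss. Under (N), these neighborhoods are far from the class boundary and do not affect the rate of the excess risk. When $\lambda<4/d$, they nevertheless push LCV toward too small a value of $k$.

Second, some outermost observations of the first class have about $n^{1-1/\Lambda}$ observations of the second class closer to them than any classmate. When $\Lambda>1+4/d$, every $k$ of the optimal order therefore has likelihood zero, with probability tending to one.

### 3.1 Examples With Proportional Dispersion Matrices

If $\Sigma_2=\sigma^2\Sigma_1$, then $\lambda=\Lambda=\sigma^2$. Table 1 shows the three resulting regimes.

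*Table 1. Behavior of LCV ($\alpha=0$), up to factors $n^{o_P(1)}$. The means are distinct if $\sigma^2=1$.*

| Variance ratio | Selected $k$ | Excess risk |
|---|---|---|
| $1\le\sigma^2<4/d$ | $n^{\sigma^2/(1+\sigma^2)}$ | $n^{-\sigma^2/(1+\sigma^2)}$ |
| $\max\{1,4/d\}\le\sigma^2\le1+4/d$ | $n^{4/(d+4)}$ | $n^{-4/(d+4)}$ |
| $\sigma^2>1+4/d$ | $n^{1-1/\sigma^2}$ | $n^{-4/(d\sigma^2)}$ |

Thus, in a fixed dimension, no positive exponent is valid for LCV over all pairs of Gaussian classes.

Ghosh's three normal examples have $d=2$ and $\sigma^2\in\{1,4\}$. LCV has exponent $1/2$ in all three, although it selects about $n^{1/2}$ neighbors when $\sigma^2=1$ and about $n^{3/4}$ when $\sigma^2=4$. In the latter case, any fixed $\alpha>0$ raises the exponent to $2/3$. More generally, under (N), smoothing yields the exponent $4/(d+4)$ exactly when $\lambda\ge4/d$, which always holds if $d\ge4$.

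### 3.2 Comparison With the Adaptive Classifier

**Theorem 3.** *Assume (N), and let $\beta_n=n^{s+o(1)}$ with $0<s<1$. Then $R_n^{\rm ad}\le n^{-\rho(s)+o_P(1)}$. In particular, if $\beta_n=2\sqrt n$ and $\Lambda>\max\{2,8/d\}$, then*

$$R_n(\hat k_0)\ge n^{\delta-o_P(1)}R_n^{\rm ad},\qquad\text{where }\ \delta=\min\Big\{\frac12,\frac2d\Big\}-\frac4{d\Lambda}>0.$$

For instance, when $d=4$ and $\Sigma_2=10\Sigma_1$, the adaptive classifier has excess risk at most $n^{-1/2+o_P(1)}$, whereas LCV has excess risk $n^{-1/10+o_P(1)}$. The single value $\hat k_1$ also attains $n^{-1/2+o_P(1)}$ in this example. The gain established here therefore does not require a spatially varying $k$.

## 4. CONCLUDING REMARKS

The reported advantage of the adaptive classifier over LCV can be strengthened to a power of the sample size for suitable Gaussian classes. For populations with densities, it cannot be strengthened to inconsistency of LCV. Since smoothing prevents a single observation from vetoing a value of $k$, smoothed LCV is a natural additional competitor for adaptive methods.

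Our rates hold in probability, under independent sampling, and leave subpolynomial factors undetermined. They need not describe error rates in small samples. Theorem 2 does not cover $d=1$ or dispersion matrices that satisfy neither (N) nor (E).

## APPENDIX

Write $L=\log n$ and $p_i(j)=p(j\mid X_i)$. The abbreviation "whp" means with probability tending to one. Positive constants $c,C$ may depend on the distribution and on fixed auxiliary parameters, but not on $n$ or $k$. The selector $\hat k_\alpha$ minimizes

$$\ell(k)=\sum_{i=1}^n\log\frac{p_i(Y_i)}{\hat p_{ik}(Y_i)}.$$

Besides classical inequalities, we use the following facts.

**(F1)** There is a constant $c_d$ with two properties. In the absence of distance ties, a sample point is among the $k$ nearest neighbors of at most $c_dk$ others (Stone 1977; Devroye, Györfi, and Lugosi 1996). Every finite family of closed balls has a subfamily that covers all the centers and covers no point more than $c_d$ times (see, e.g., Collins, Kumari, and Pestov 2020, sec. 4).

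**(F2)** Suppose that a martingale starts at zero, has increments bounded by $b$, and has conditional variances summing to at most $v$. Its final absolute value is at most $C(\sqrt{vL}+bL)$, except with probability $n^{-10}$ (Freedman 1975).

**(F3)** A nonnegative convex $K$-Lipschitz function $Z$ of independent $[0,1]$-valued variables satisfies $|Z-(EZ^2)^{1/2}|\le CK\sqrt L$, except with probability $n^{-10}$. This follows from Talagrand's convex concentration inequality (see Boucheron, Lugosi, and Massart 2013).

**Proof of Theorem 1:**

*Step 1: $\kappa_n=o_P(n)$.* Fix $0<\epsilon<1$, and let $B_x$ be the smallest open ball centered at $x$ with $\nu(B_x)=\epsilon$. Let $P_j$ be the distribution of class $j$. We claim that $P_j(B_x)$ is bounded away from zero for $x$ in the support of $P_j$.

Suppose instead that $P_j(B_{x_m})\to0$ for support points $x_m$. Absolute continuity bounds the radii below. Along a convergent subsequence, the balls would eventually contain a fixed neighborhood of a support point, which is impossible. We may therefore assume that $|x_m|\to\infty$ and $x_m/|x_m|\to v$.

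Choose $r$ with $\nu(B(0,r))>1-\epsilon$. The radius of $B_{x_m}$ exceeds $|x_m|-r$. Fix $l$ with $v^Tx_l>r+2$. Since $|x_m-x_l|=|x_m|-v^Tx_l+o(1)$, the balls eventually contain $B(x_l,1)$. This set has positive $P_j$-measure, and the claim follows.

By the claim and a union bound, whp every $B_{X_i}$ contains another observation of class $Y_i$ and at most $2\epsilon n$ observations. Hence $\kappa_n\le2\epsilon n$ whp.

*Step 2: $\min_k\ell(k)\le o_P(n)$.* Choose a deterministic $k=k_n\to\infty$ with $k/n\to0$ and $k\ge\kappa_n$ whp. Fix a class $j$ and $s>0$. For each $i$ with $Y_i=j$ and $\hat p_{ik}(j)\le s$, take the closed ball around $X_i$ through its $k$th neighbor.

Each such ball contains $k+1$ observations. At most $Csk$ of them belong to class $j$, because at least one of the neighbors does. By (F1), at most $c_dn/k$ of these balls cover all the centers. Thus the proportion of indices with $\hat p_{ik}(Y_i)\le s$ is at most $Cs$. Integrating against $ds/s$ gives

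$$\frac1n\sum_i\log^+\frac{\epsilon}{\hat p_{ik}(Y_i)}\le C\epsilon.$$

Now $\log(p/\hat p)\le|p-\hat p|/\epsilon+\log^+(\epsilon/\hat p)$. Put $e_n(k)=E\|\hat p_{1k}-p_1\|_1$. Stone's (1977) consistency theorem gives $e_n(k_n)\to0$. Since $\epsilon$ is arbitrary, the assertion follows.

*Step 3: $e_n(\hat k_\alpha)\to0$ in probability.* By (F1), replacing one observation changes $n^{-1}\sum_i\log\{\hat p_{ik}(Y_i)+\epsilon\}$ by at most $C_\epsilon/n$. McDiarmid's inequality shows that this average is within $o_P(1)$ of its mean, uniformly in $k$. The law of large numbers applies to $n^{-1}\sum_i\log p_i(Y_i)$.

The probability vector $(\hat p_{ik}+\epsilon)/(1+J\epsilon)$ is independent of $Y_i$ given $X_i$, and its $\ell_1$ distance from $\hat p_{ik}$ is at most $2J\epsilon$. Pinsker's and Jensen's inequalities therefore give, uniformly in $k$,

$$\ell(k)/n\ge\tfrac12\{e_n(k)-2J\epsilon\}_+^2-J\epsilon-o_P(1).$$

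Apply Step 2 and let $\epsilon\to0$.

*Step 4: passage to the excess risk.* Let $F_k$ be the $\nu$-integrated $\ell_1$ error of the smoothed vote proportions computed from the full sample. Then $R_n(k)\le F_k$. Let $F_k^{-i}$ be the same quantity with observation $i$ deleted, so that $EF_k^{-i}=e_n(k)$. We have $|F_k-F_k^{-i}|\le2W_i/k$, where $W_i$ is the $\nu$-measure of the points having $X_i$ among their $k$ nearest neighbors.

Add four independent test points. The probability that all four have $X_i$ among their $k$ nearest training points is $EW_i^4$. On that event, each has $X_i$ among its $k+3$ nearest neighbors in the enlarged sample. Exchangeability and (F1) give

$$EW_i^4\le\{c_d(k+3)/(n+3)\}^4.$$

Hence $\|F_k-F_k^{-i}\|_4\le C/n$, and the Doob martingale differences of $F_k$ obey a bound of the same form. Burkholder's inequality yields $E|F_k-e_n(k)|^4\le C/n^2$. A union bound gives $\max_k|F_k-e_n(k)|=o_P(1)$, and Step 3 completes the proof. □

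To prove Theorem 2, we need five results. All of them assume (N) or (E). For probability vectors, define

$$\chi(p,q)=\sum_j\frac{\{p(j)-q(j)\}^2}{p(j)+q(j)}.$$

This lies between $\|\sqrt p-\sqrt q\|^2$ and twice that quantity, so $\chi$ satisfies the triangle inequality up to a constant factor. Put

$$m_{ik}=E(\hat p_{ik}\mid X_1,\ldots,X_n),\qquad H(k)=\sum_i\chi(p_i,m_{ik}).$$

**Result 1:** *(i) Whp, $\ell(k)\ge c\{H(k)+n/k\}-CL^5$ for all $k$. (ii) For any deterministic sequence $k$, whp either $\ell(k)=\infty$ or $\ell(k)\le CL^5\{H(k)+n/k\}$.*

**Proof:** Condition on $X_1,\ldots,X_n$. Let $k'=k+2\alpha$ and $\tau=1/(k'L^2)$. Suppressing the indices $i,j,k$, put

$$w=(p+m)/2+\tau,\qquad \xi=1-m/w,\qquad \zeta=p/w-1.$$

Then $p,m\le2w$ and $|\xi|,|\zeta|\le1$. With $g=(p-m)/2$, we have $w\xi=g+\tau$ and $w\zeta=g-\tau$. Also, $(g+\tau)^2\ge g^2/2-\tau^2$ and $g^2/w\ge g^2/(w-\tau)-\tau$. It follows that

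$$\sum_{i,j}w\xi^2\ge H/4-3n\tau,\qquad \sum_{i,j}w(\xi^2+\zeta^2)\le H+4n\tau.\tag{A.1}$$

Let $\psi(t)=t-1-\log t\ge0$. Then $\ell=T_1-T_2+T_3$, where

$$T_1=\sum_i\{\log(p/w)+\xi\},\qquad T_2=\sum_i\frac{\hat p-m}{w},\qquad T_3=\sum_i\psi(\hat p/w),$$

and each summand is evaluated at $j=Y_i$.

*The term $T_1$.* Since $E\prod_i(w/p)(Y_i)=(1+2\tau)^n$, the sum of the logarithms is at least $-2n\tau-10L$, except with probability $n^{-10}$. The identities $p=w+w\xi-2\tau$ and $\sum_jw\xi=2\tau$ show that $\xi_i(Y_i)$ has mean at least $\sum_jw\xi^2-2\tau$. Its variance is at most $2\sum_jw\xi^2$. By (F2) and (A.1),

$$T_1\ge H/8-Cn\tau-CL.\tag{A.2}$$

*The term $T_2$.* Put $\varepsilon_i(j)=I\{Y_i=j\}-p_i(j)$. Since $\sum_j(\hat p-m)=0$,

$$T_2=\sum_{i,j}\zeta(\hat p-m)+\sum_{i,j}\varepsilon(\hat p-m)/w.$$

Fix $j$. In the first sum, the coefficient of $\varepsilon_l$ is $\sum_{i:l\in N_k(i)}\zeta_i/k'$, whose absolute value is at most $c_d$. By Cauchy–Schwarz and (F1), the variance of this sum is at most $c_d\sum_im_i\zeta_i^2\le C(H+n\tau)$.

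The second sum equals $\sum_i\varepsilon_i(U_i^-+U_i^+)/(k'w_i)$. Here $U_i^-$ and $U_i^+$ sum $\varepsilon_l$ over $l\in N_k(i)$ with $l<i$ and $l>i$, respectively. Since $k'w_i\ge L^{-2}$, (F2) gives

$$|U_i^\pm|\le C(\sqrt{k'm_iL}+L)\le CL^2\sqrt{k'w_i}$$

for all $i$, except with probability $O(n^{-9})$. Replace any $U_i^\pm$ that violates the final bound by zero. The two parts are then martingales, in increasing and decreasing order of $i$. Their increments are bounded by $CL^3$, and each conditional variance is at most $CL^4/k$. Applying (F2) to these sums gives

$$|T_2|\le C\big\{\sqrt{(H+n\tau)L}+L^{5/2}\sqrt{n/k}+L^4\big\}.\tag{A.3}$$

*The term $T_3$.* Let $S=\{i:|X_i|\le1\}$. Whp, $|S|\ge cn$. For $i\in S$, both coordinates of $w_i$ are bounded above and away from zero. Hence $T_3\ge c\|V\|^2-Cn\tau^2$, where

$$V=\big(\hat p_{ik}(1)-\{p_i(1)+m_{ik}(1)\}/2\big)_{i\in S}.$$

The vector $V$ is affine in the label indicators. Its matrix is nonnegative, with row sums at most $1$ and column sums at most $c_d$. Thus $\|V\|$ is convex and $\sqrt{c_d}$-Lipschitz.

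If $k<|S|$, all the neighbors involved lie within distance 3 of the origin, where label variances are bounded below. Therefore $E\|V\|^2\ge cn/k$, and (F3) gives

$$T_3\ge cn/k-CL.\tag{A.4}$$

For $k\ge|S|$, this follows from $T_3\ge0$. Since $n\tau\le n/(kL^2)$, inequalities (A.2)–(A.4) and a union bound prove (i).

For (ii), note that $T_1\le\sum_i(\xi+\zeta)(Y_i)$. This sum has mean $\sum_{i,j}w\zeta(\xi+\zeta)$. Its mean and variance are at most $C(H+n\tau)$, so $T_1\le C(H+n\tau+L)$ whp.

If $\ell$ is finite and $n$ is large, every argument of $\psi$ is at least $n^{-2}$. In that range, $\psi(t)\le CL(t-1)^2$. Conditional independence of $Y_i$ and $\hat p_{ik}$ gives

$$E\sum_i(\hat p/w-1)^2(Y_i)\le2\sum_{i,j}\frac{(m-w)^2+m/k'}{w}\le C(H+n/k).$$

Markov's inequality and (A.3) now prove (ii). □

Write $u=k/n$ and $\eta(x)=p(1\mid x)$. For a set $B$, let $p_B(j)=P(Y=j\mid X\in B)$ and $\eta_B=p_B(1)$.

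**Result 2:** *Fix $x$, a sample of size $n-1$ or $n$, and $k\ge L^2$. Let $B$ be the open ball around $x$ extending to its $(k+1)$th neighbor, or $R^d$ if there is none. Among the first $k$ neighbors, let $\bar p$ be the average posterior vector and $t$ the number from class 1. Except with probability $n^{-5}$, for large $n$,*

$$u/2\le\nu(B)\le2u,\qquad\chi(\bar p,p_B)\le CL/k,\qquad|\bar p(1)-\eta_B|\le C\operatorname{osc}_B(\eta)\sqrt{L/k},\tag{A.5}$$

$$|t/k-\eta_B|\le C\sqrt{L/k}.\tag{A.6}$$

**Proof:** Unless $B=R^d$, the mass $\nu(B)$ is a uniform order statistic, so Chernoff's inequality gives the first assertion. Given $B$, the observations inside it, in random order, are independent draws conditioned on $X\in B$. By (F2), $|\bar p(j)-p_B(j)|\le C\{\sqrt{p_B(j)L/k}+L/k\}$, which gives the second assertion. The other two follow from Hoeffding's inequality. □

Let $f_j$ be the class densities and $A_j=\Sigma_j^{-1}$. Define

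$$D(x)=\frac{\nabla^2f_1(x)}{f_1(x)}-\frac{\nabla^2f_2(x)}{f_2(x)}=|A_1(x-\mu_1)|^2-|A_2(x-\mu_2)|^2-\operatorname{tr}(A_1-A_2),$$

where $\nabla^2$ is the Laplacian. If $B=B(x,r)$ and $r(1+|x|)\le c$, Taylor expansion of the class densities gives $\nu(B)\asymp f(x)r^d$ and

$$\operatorname{logit}\eta_B-\operatorname{logit}\eta(x)=\frac{r^2D(x)}{2(d+2)}+O\{r^4(1+|x|)^4\}.\tag{A.7}$$

A difference $h$ of log odds, with $|h|\le1$, corresponds to $\chi\asymp\eta(1-\eta)h^2$.

For $0<\theta<1/\Lambda$, all the matrices $A_l-\theta A_j$ are positive definite. Thus $(f/f_j^\theta)^{1/(1-\theta)}$ is integrable. Hölder's inequality gives, for every Borel set $B$,

$$\nu(B)\le C_\theta\Big(\int_Bf_j\Big)^\theta,\qquad j=1,2.\tag{A.8}$$

**Result 3:** *Let $\chi^+(x,u)$ and $\chi^-(x,u)$ be the supremum and infimum of $\chi(p(\cdot\mid x),p_B)$ over balls centered at $x$, including $R^d$, with $u/2\le\nu(B)\le2u$. Put $I^\pm(u)=\int\chi^\pm(x,u)\,d\nu(x)$. For every $\delta>0$,*

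$$c_\delta u^{a+\delta}\le I^-(u)\le I^+(u)\le C_\delta u^{a-\delta},\qquad 0<u\le1.$$

**Proof:** If $u$ is bounded away from zero, (A.8) bounds $\eta_B$ away from zero. Since $\inf\eta=0$, it follows that $I^-(u)$ is bounded below. Also, $I^+\le2$. It therefore suffices to consider $u\to0$.

Fix a small $\epsilon>0$ and write $L_u=\log(1/u)$. Comparing quadratic forms gives $f_1\le Cf^{\lambda-\epsilon}$.

On the set $G=\{f\ge u^{1-\epsilon}\}$, we have $|x|\le C\sqrt{L_u}$. A ball of radius $c/(1+|x|)$ centered there has mass exceeding $2u$. Hence the relevant radii satisfy $r\asymp(u/f(x))^{1/d}$, and (A.7) applies. The contribution of $G$ to $I^+$ is at most

$$CL_u^2\int_Gf_1(u/f)^{4/d}\,dx\le CL_u^{2+d/2}u^{a-\epsilon}.$$

Since $f^\epsilon$ is integrable, $\nu(G^c)\le Cu^{(1-\epsilon)^2}$. This proves the upper bound under (E).

Under (N), we claim that each relevant ball $B$ centered at $x\notin G$ lies in $\{f\le u^{1-2\epsilon}\}$. Otherwise it contains a point $z$ with $f(z)=u^{1-2\epsilon}$. On $B(z,L_u^{-1/2})$ we have $f\ge cf(z)$, so this ball does not contain $x$. Its intersection with $B$ then contains a ball of radius $L_u^{-1/2}/2$. That ball has mass greater than $2u$, a contradiction.

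Now $\eta\le Cf^{\lambda-1-\epsilon}$ and $\chi(p(\cdot\mid x),p_B)\le2\sup_B\eta$. The contribution of $G^c$ is therefore at most

$$Cu^{(1-\epsilon)^2+(1-2\epsilon)(\lambda-1-\epsilon)}.$$

Letting $\epsilon\to0$ proves the upper bound.

For the lower bound under (N), take $v\ne0$ with $A_1v=\lambda A_2v$. The quadratic coefficient of $D(tv)$ is $(\lambda^2-1)|A_2v|^2>0$. Under (E), $D$ is affine and nonconstant, and we take $v=\nabla D$. In both cases, $D\ge1$ on $B(tv,1)$ for all large $t$.

Fixing such a $t$ and using (A.7) gives $I^-(u)\ge cu^{4/d}$. Next choose $t$ so that $t^2v^TA_2v/2=(1-\epsilon)L_u$. Uniformly on $B(tv,1)$,

$$f=u^{1-\epsilon+o(1)},\qquad f\eta(1-\eta)=u^{\lambda(1-\epsilon)+o(1)},\qquad r=u^{\epsilon/d+o(1)}.$$

Thus (A.7) gives $I^-(u)\ge u^{\lambda(1-\epsilon)+4\epsilon/d+o(1)}$. Together, the two lower bounds prove the result. □

**Result 4:** $\kappa_n=n^{1-1/\Lambda+o_P(1)}$.

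**Proof:** Fix a small $\epsilon>0$, and let $k=\lceil n^{1-1/\Lambda+\epsilon}\rceil$. Apply (A.8) with $1/\Lambda-\epsilon<\theta<1/\Lambda$. Every ball of mass $k/(2n)$ has probability at least $n^{-1+c}$ under each class. Whp, the ball of this mass around each $X_i$ contains other observations from both classes and at most $k$ other observations in all. Hence $\kappa_n\le k$ whp.

The lower bound needs proof only if $\Lambda>1$. Choose $z$ with $A_1z=\Lambda A_2z$ and $z^TA_1z/2=(1-\epsilon)L$. On $B(z,2)$,

$$f_1=n^{-1+\epsilon+o(1)},\qquad f_2=n^{-(1-\epsilon)/\Lambda+o(1)}.$$

Whp, some observation from class 1 lies in $B(z,1)$. Condition on the first such index $i$ and on $X_i$. The other observations remain independent. Each has either its original law, or that law conditioned on an event of probability $1-o(1)$ that contains $\{Y=2\}$.

In $B(X_i,n^{-2\epsilon/d})$, the expected number of other observations from class 1 is at most $n^{-\epsilon+o(1)}$. The expected number from class 2 is $n^{1-(1-\epsilon)/\Lambda-2\epsilon+o(1)}$. Markov's and Chernoff's inequalities give $\kappa_n\ge n^{1-1/\Lambda-2\epsilon}$ whp. □

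**Result 5:** *Fix $\delta,\epsilon>0$. Whp, the following bounds hold simultaneously for $n^\delta\le k\le n^{1-\delta}$. Under (N),*

$$n^{-\epsilon}(k^{-1}+u^{4/d})\le R_n(k)\le n^\epsilon(k^{-1}+u^{4/d}).$$

*Under (E), $R_n(k)\le n^\epsilon(k^{-1}+u^a)$, and $R_n(k)\ge n^{-\epsilon}/k$ if also $k\le n^{8/(d+8)}$.*

**Proof:** Call $x$ *regular* if (A.5) holds for all $k\ge L^2$, and *good* if (A.6) also holds for all these $k$. Regularity does not depend on the labels. By Fubini's theorem and Markov's inequality, whp the points that are not good have measure at most $n^{-2}$.

The boundary $\{\eta=1/2\}$ is a nondegenerate ellipsoid under (N) and a hyperplane under (E). The gradient of $\eta$ does not vanish on it.

*Upper bound under (N).* Let $K$ be the closed unit neighborhood of the compact set $\{\eta\ge1/4\}$. For good $x\in K$, (A.7) gives $|\eta_B-\eta(x)|\le Cu^{2/d}$.

A ball centered outside $K$ that meets $\{\eta\ge1/4\}$ contains a ball of unit diameter inside $K$, and so has mass bounded below. For good $x\notin K$ and large $n$, both $\eta(x)$ and $\eta_B$ are therefore at most $1/4$.

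A good point can thus be assigned to the non-Bayes class only if $|\eta-1/2|\le C(u^{2/d}+\sqrt{L/k})$. Since $\nu\{|\eta-1/2|\le\omega\}\le C\omega$, the upper bound follows.

*Upper bound under (E).* Fix a small $\epsilon'>0$. The set $\{f<u^{1-\epsilon'}\}$ contributes at most $Cu^{(1-\epsilon')^2}$. Elsewhere $|x|\le C\sqrt L$, and a non-Bayes decision at a good point requires

$$|\eta(x)-1/2|\le\omega(x):=CL\{(u/f(x))^{2/d}+k^{-1/2}\}.$$

At such a point,

$$f|2\eta-1|\le\frac{4f\omega^2}{|\eta-1/2|+1/n}\le\frac{CL^2(u^a+1/k)}{|\eta-1/2|+1/n}.$$

Because $\operatorname{logit}\eta$ is affine and nonconstant, the integral of $(|\eta-1/2|+1/n)^{-1}$ over $|x|\le C\sqrt L$ is bounded by a power of $L$. Taking $\epsilon'$ small proves the bound.

*The bias does not vanish under (N).* Suppose that $D=0$ on the whole boundary. A quadratic polynomial vanishing on an ellipsoid is a multiple of its defining polynomial. Hence $D=-2b\operatorname{logit}\eta$ for some $b$.

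The quadratic terms give $A_1^2-A_2^2=b(A_1-A_2)$. Equivalently, $A_1+A_2-bI$ anticommutes with the positive definite matrix $A_1-A_2$, which forces $A_1+A_2=bI$. The linear terms then give $\mu_1=\mu_2$. Evaluation at this common mean gives

$$\operatorname{tr}(A_1-A_2)=b\log(\det A_1/\det A_2).$$

However, the matrices commute, and each pair of corresponding eigenvalues $s>t>0$ satisfies $s-t<(s+t)\log(s/t)=b\log(s/t)$. Summing gives a contradiction.

*Lower bounds.* Suppose that $D(x_0)>0$ at a boundary point. The case $D(x_0)<0$ is handled by reversing the sides. In a fixed small neighborhood $U$ of $x_0$, (A.5) and (A.7) give, for regular $x$,

$$\bar p(1)\ge\eta(x)+c_1u^{2/d}-k^{-1/2}.$$

Here we used $\operatorname{osc}_B(\eta)\le Cu^{1/d}=o(L^{-1/2})$. Put $\omega=c_1u^{2/d}+k^{-1/2}$, and let $S$ consist of the regular $x\in U$ with $0<1/2-\eta(x)\le\omega$. On $S$ we have $\bar p(1)\ge1/2-2k^{-1/2}$. Given $X_1,\ldots,X_n$, the Berry–Esseen theorem shows that each $x\in S$ is assigned to the non-Bayes class with probability at least some $c_2>0$.

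Since $d\ge2$, we can place $\lceil L^2\rceil$ balls of radius $L^{-3}$ in $U$, centered on the boundary and separated by at least $L^{-3}$. Over the part of $S$ in each ball, the $\nu$-integral of $|2\eta-1|$ is at least $c\omega^2L^{-3(d-1)}$. With conditional probability at least $c_2/2$, non-Bayes decisions account for a fraction $c_2/2$ or more of this integral.

These events depend on disjoint sets of labels, because the neighborhood radii are $O(u^{1/d})=o(L^{-3})$. Consequently,

$$R_n(k)\ge c\omega^2L^{-3(d-1)},$$

except with conditional probability $e^{-cL^2}$. A union bound makes this simultaneous in $k$.

Finally, suppose that (E) holds and $D$ vanishes on the boundary. Use any boundary point and take $\omega=k^{-1/2}$. On $S$, (A.7) gives $|\eta_B-\eta|\le C(u^{2/d}k^{-1/2}+u^{4/d})$. This is $O(k^{-1/2})$ when $k\le n^{8/(d+8)}$, so the same argument applies. □

**Proof of Theorem 2:** Apply Result 2 at every $X_i$, using the other $n-1$ observations. Smoothing changes $\bar p$ by $O(1/k)$, so $\chi(m_{ik},\bar p)\le C/k$. By (F2), whp each sum $\sum_i\chi^\pm(X_i,k/n)$ lies between $nI^\pm(k/n)/2-CL$ and $2nI^\pm(k/n)+CL$. Hence, whp for all $k\ge L^2$,

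$$nI^-(u)\le C\{H(k)+Ln/k\},\qquad H(k)\le C\{nI^+(u)+Ln/k\}.$$

Put $M(k)=n/k+n(k/n)^a$. This is always at least $n^{1/(1+a)}$, and its first term dominates for $k<L^2$. Results 1 and 3 therefore imply that, for each $\delta>0$, whp

$$\ell(k)\ge n^{-\delta}M(k)\quad\text{for all }k.$$

For small $\delta$, take $k_n=\lceil n^{\gamma+\delta}\rceil$. Its score is finite if $\alpha>0$, and is finite whp by Result 4 if $\alpha=0$. Results 1 and 3 give $\ell(k_n)\le n^\delta M(k_n)$ whp.

Now $M(n^s)\asymp n^{\phi(s)}$, where $\phi(s)=\max\{1-s,\,1-a(1-s)\}$. The function $\phi$ decreases strictly up to $a/(1+a)$ and increases strictly thereafter. Whp, the exponent $\hat s=\log\hat k_\alpha/\log n$ satisfies

$$\phi(\hat s)\le\phi(\gamma+\delta)+3\delta.$$

If $\alpha=0$, Result 4 also gives $\hat s\ge1-1/\Lambda-\delta$ whp. Letting $\delta\to0$ proves that $\hat s\to\gamma$ in probability.

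Result 5 is uniform in $k$, so it applies to $\hat k_\alpha$ as well as to deterministic sequences. This proves the risk assertions under (N). Under (E), we have $a(1-\gamma)=\gamma\le4/(d+4)<8/(d+8)$. Both bounds in Result 5 then have exponent $\gamma=\rho(\gamma)$. □

**Proof of Theorem 3:** Put $\omega=C_1(\beta_n/n)^{2/d}+L^2/\sqrt{\beta_n}$, with $C_1$ large. Consider a good point with $|\eta(x)-1/2|>\omega$. The upper bound argument in Result 5 shows that, for $L^2\le k\le\beta_n$, the value $\eta_B$ lies on the same side of $1/2$ as $\eta(x)$, at distance at least $\omega/2$.

At $k=\lfloor\beta_n\rfloor$, (A.6) leaves the non-Bayes class with at most $k(1/2-\omega/4)$ votes. By (1) and Hoeffding's inequality, the Bayes class has strength at least $1-e^{-cL^4}$.

For $L^2\le k\le\beta_n$, the other class has at most $k/2+C\sqrt{kL}$ votes. By (1) and Stirling's formula, its strength is at most $1-e^{-CL}$. For $k<L^2$, every strength is at most $1-2^{-k-1}\le1-e^{-CL^2}$. The Bayes class therefore attains the largest strength when $n$ is large.

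It follows that $R_n^{\rm ad}\le C\omega^2+n^{-2}$ whp, which proves the first assertion. The second follows from Theorem 2, because $\rho(\gamma)\le4/(d\Lambda)$ when $\alpha=0$. □
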